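\documentclass[final,1p,times,authoryear]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lbar}{{\bar{\ell}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\begin{document}

\begin{frontmatter}
  \title{A Telescoping Proof of the Existence of a Jordan-Krylov Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

  \begin{abstract}
    Let $A$ be a square matrix over a field, and $f$ an irreducible factor of
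    multiplicity $\lbar$ in its minimal polynomial. A short proof is given that
    $\ker f(A)^{\lbar}$ has a Jordan-Krylov basis, with a uniquely determined
    number of elements of each rank. The theorem is a form of the classical
    primary cyclic decomposition; the contribution is the proof. Each vector of
    a Krylov generating set is replaced by a vector of least rank in a certain
    coset, and one telescoping identity then yields independence and generation
    together. Over a subfield of $\C$, the Jordan chains follow by partial
    fractions. Given $f(A)$ and the generating set, the basis is computed by a
    single Gaussian elimination.
  \end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The decomposition of a vector space into cyclic subspaces underlies the
canonical forms of matrices and their exact computation. Many short proofs of
it are known, often written for nilpotent matrices. They proceed by induction on
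the dimension (\cite{fil1971}, \cite{pta2000}, \cite{wildon}), by choosing a
basis adapted to a filtration of the kernel (\cite{kro2003}, \cite{bon2014}), or
by making a generating set as small as possible (\cite{rad1951},
\cite{sch1960}, \cite{tao2007}, \cite{hen2017}, \cite{spi2018}).

In symbolic computation, \cite{taj-oha-ter2022} use this decomposition to obtain
generalized eigenspaces without adjoining eigenvalues. For an irreducible factor
$f$ of multiplicity $\lbar$ in the minimal polynomial of $A$, their main theorem
states that $V=\ker f(A)^{\lbar}$ has a \emph{Jordan-Krylov basis} and that the
number of its elements of each rank is unique. They build the basis from a
generating set by a double recursion, with three cases at each step and a
separate lemma on direct sums.

In this paper, we prove that theorem from one identity. Put $N=f(A)$. When
$f(\lambda)=\lambda$, the entire existence proof is the following.
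\begin{quote}
  Take subspaces $NV=V_0\subset V_1\subset\dots\subset V_r=V$, each a hyperplane
  in the next, and let $b_i\in V_i\setminus V_{i-1}$ be killed by the lowest
  possible power of $N$. If $N^kb_i=N^ku$ with $u\in V_{i-1}$, then $N^k$ kills
  $b_i-u$, hence also $b_i$; thus $N^kV_i=N^kV_{i-1}\oplus\Span\{N^kb_i\}$.
  Since $N^kV_0=N^{k+1}V_r$, the spaces $N^kV_i$ form one chain from $\{0\}$ to
  $V$, so the nonzero vectors $N^kb_i$ form a basis.
\end{quote}
For a general $f$, we only add division by $f$ and one B\'ezout identity.

The proof has three features. First, independence and generation need no
separate arguments, and there is no induction on the dimension, exchange of
generators, dual space or dimension count. Second, each $b_i$ is chosen without
reference to the others. Third, the proof starts from an arbitrary Krylov
generating set, as that of \cite{taj-oha-ter2022} does, and it translates into
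one Gaussian elimination.

We remark that choosing a representative of least order in a coset is an old
device in abelian group theory (compare \cite[Chapter~I, \S8]{lan2002}). The
closest earlier result known to us is \cite[Proposition~1.0.1]{hen2017}: the
Jordan bases of a nilpotent $N$ come exactly from those lifts of bases of $V/NV$
whose total rank is least. What we add is the choice along an arbitrary chain
from $NV$ to $V$, together with the telescoping argument. We know of no earlier
source for this argument, although the literature is too large for us to exclude
one.

The paper is arranged as follows. Section~\ref{sec:chains} derives the Jordan
chains of one vector. Section~\ref{sec:basis} proves the main theorem and
compares the proof with earlier ones. Sections~\ref{sec:elimination}
and~\ref{sec:complexity} give the algorithm and its cost, and
Section~\ref{sec:example} gives an example.

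\section{Krylov spaces and Jordan chains}
\label{sec:chains}

Let $K$ be a field and $A\in K^{n\times n}$. Let $f\in K[\lambda]$ be a monic
irreducible factor, of degree $d$ and multiplicity $\lbar$, of the minimal
polynomial of $A$. Throughout, we write
\[
  N=f(A),\qquad V=\ker N^{\lbar}\subset K^n .
\]

\begin{definition}
  For $u\in V$, the \emph{rank} $\rank_f u$ is the least $\ell\ge0$ with
  $N^{\ell}u=0$. The \emph{Krylov space} of $u$ and its truncation are
  \[
    L(u)=\{h(A)u\mid h\in K[\lambda]\},\qquad
    L_d(u)=\Span_K\{u,Au,\dots,A^{d-1}u\}.
  \]
\end{definition}

Repeated division by $f$ gives
\begin{equation}
  \label{eq:division}
  L(u)=\sum_{k=0}^{\lbar-1}N^kL_d(u)\ \subset\ L_d(u)+NV .
\end{equation}
If $\rank_fu=\ell$, the monic polynomial of least degree annihilating $u$
divides $f^{\ell}$, so it equals $f^{\ell}$. Hence
\begin{equation}
  \label{eq:dimension}
  u,Au,\dots,A^{d\ell-1}u\ \text{ is a basis of }\ L(u).
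\end{equation}
These two facts are all that the main theorem needs from this section.

For the rest of the section, assume $K\subset\C$. Then $f$ has distinct roots
$\alpha_1,\dots,\alpha_d\in\C$. Let $E$ be the identity matrix and
$\psi_f(\mu,\lambda)=(f(\mu)-f(\lambda))/(\mu-\lambda)$. For $u\in V$ of rank
$\ell$ and $1\le k\le\ell$, \cite{taj-oha-ter2022} introduce the vector of
polynomials
\[
  p^{(k)}(\lambda,u)=\psi_f(A,\lambda E)^kN^{\ell-k}u \bmod f(\lambda).
\]
At a root $\alpha$ of $f$ we have $\psi_f(\mu,\alpha)=f(\mu)/(\mu-\alpha)$, and
therefore
\begin{equation}
  \label{eq:partial}
  p^{(k)}(\alpha,u)=q_{\alpha,k}(A)u,\qquad
  q_{\alpha,k}(\mu)=\frac{f(\mu)^{\ell}}{(\mu-\alpha)^k}.
\end{equation}

\begin{lemma}
  \label{lem:chains}
  Let $K\subset\C$ and $\rank_fu=\ell\ge1$. For each $i$, the vectors
  $p^{(\ell)}(\alpha_i,u),\dots,p^{(1)}(\alpha_i,u)$ form a Jordan chain for
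  $\alpha_i$. The $d$ chains together form a basis of $\C\otimes_KL(u)$.
\end{lemma}
\begin{proof}
  By the partial fraction expansion of $h/f^{\ell}$, the $d\ell$ polynomials
  $q_{\alpha_i,k}$ ($1\le i\le d$, $1\le k\le\ell$) form a basis of
  $\{h\in\C[\mu]\mid\deg h<d\ell\}$. By \eqref{eq:dimension}, $h\mapsto h(A)u$
  maps this space isomorphically onto $\C\otimes_KL(u)$. The chain relations
  follow from $(\mu-\alpha)q_{\alpha,k}=q_{\alpha,k-1}$ and
  $q_{\alpha,0}(A)u=N^{\ell}u=0$.
\end{proof}

We denote by $P(\alpha_i,u)$ the complex span of the chain for $\alpha_i$.

\section{Jordan-Krylov bases of $\ker f(A)^{\lbar}$}
\label{sec:basis}

Unless stated otherwise, $K$ is again an arbitrary field.

\begin{definition}[\cite{taj-oha-ter2022}]
  Vectors $v_1,\dots,v_r\in V$ form a \emph{Krylov generating set} of $V$ if
  $V=L(v_1)+\dots+L(v_r)$. A finite set $\cB\subset V\setminus\{0\}$ is a
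  \emph{Jordan-Krylov basis} of $V$ if $V=\bigoplus_{b\in\cB}L(b)$.
\end{definition}

Krylov generating sets exist, since any basis of $V$ over $K$ is one.

\begin{theorem}
  \label{thm:main}
  The space $V$ has a Jordan-Krylov basis, and all such bases have the same
  number of elements of each rank. More precisely, the following hold.
  \begin{enumerate}
    \item Let $v_1,\dots,v_r$ be a Krylov generating set of $V$, and put
    \[
      V_i=NV+L(v_1)+\dots+L(v_i)\qquad(0\le i\le r).
    \]
    For $1\le i\le r$, let $b_i$ be any vector of least rank in the coset
    $v_i+V_{i-1}$. Then the nonzero $b_i$ form a Jordan-Krylov basis of $V$.
    \item Let $n_k=\dim_KN^kV$. For $\ell\ge1$, every Jordan-Krylov basis of $V$
    has exactly $(n_{\ell-1}-2n_{\ell}+n_{\ell+1})/d$ elements of rank $\ell$.
  \end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first record how such a basis
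describes the generalized eigenspaces, which is the other structural theorem of
\cite{taj-oha-ter2022}.

\begin{theorem}
  \label{thm:eigenspace}
  Let $K\subset\C$, and let $\cB$ be a Jordan-Krylov basis of $V$. Then
  \[
    \C\otimes_KV=\bigoplus_{i=1}^{d}\bigoplus_{b\in\cB}P(\alpha_i,b).
  \]
  Each $P(\alpha_i,b)$ is spanned by a Jordan chain of length $\rank_fb$, and
  $\bigoplus_{b\in\cB}P(\alpha_i,b)$ is the generalized eigenspace of $A$ for
  $\alpha_i$.
\end{theorem}
\begin{proof}
  Lemma~\ref{lem:chains}, applied to each $b\in\cB$, gives a basis of
  $\C\otimes_KV$ made of these chains. The restriction of $A$ is in Jordan form
  in this basis, so its generalized eigenspace for $\alpha_i$ is
  $\bigoplus_bP(\alpha_i,b)$. Since $\alpha_i$ is a root of multiplicity $\lbar$
  of the minimal polynomial, the generalized eigenspace of $A$ in $\C^n$ is
  $\ker(A-\alpha_iE)^{\lbar}$. This lies in $\C\otimes_KV$, the kernel of
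  $N^{\lbar}$ in $\C^n$, so the two eigenspaces coincide.
\end{proof}

\subsection{A proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Irreducibility enters the existence proof only through the following lemma.

\begin{lemma}
  \label{lem:bezout}
  Let $U$ be an $A$-invariant subspace and $Nw\in U$. If $h(A)w\in U$ for some
  nonzero $h\in K[\lambda]$ with $\deg h<d$, then $w\in U$.
\end{lemma}
\begin{proof}
  Write $1=ah+cf$ in $K[\lambda]$. Then $w=a(A)h(A)w+c(A)Nw\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  1. The space $V_{i-1}$ is $A$-invariant and contains both $b_i-v_i$ and $NV$.
  Hence $V_i=V_{i-1}+L_d(b_i)$ by \eqref{eq:division}. Applying $N^k$, for any
  $k\ge0$, we obtain
  \begin{equation}
    \label{eq:key}
    N^kV_i=N^kV_{i-1}\oplus N^kL_d(b_i),
  \end{equation}
  where the sum is direct for the following reason. If the two summands share a
  nonzero vector, Lemma~\ref{lem:bezout} with $U=N^kV_{i-1}$ and $w=N^kb_i$
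  gives $N^kb_i=N^ku$ for some $u\in V_{i-1}$. Then $b_i-u\in v_i+V_{i-1}$ has
  rank at most $k$, hence so does $b_i$. Thus the second summand is zero, which
  is impossible.

  Since $N^kV_0=N^{k+1}V_r$, the identities \eqref{eq:key} telescope from
  $V_r=V$ down to $N^{\lbar-1}V_0=\{0\}$. With \eqref{eq:division}, this gives
  \[
    V=\bigoplus_{k=0}^{\lbar-1}\bigoplus_{i=1}^{r}N^kL_d(b_i)
     =\bigoplus_{i=1}^{r}L(b_i).
  \]

  2. For any Jordan-Krylov basis $\cB$ we have
  $N^kV=\bigoplus_{b\in\cB}L(N^kb)$, so
  $n_k=d\sum_{b\in\cB}\max(\rank_fb-k,0)$ by \eqref{eq:dimension}. The
  contribution of $b$ to $n_{\ell-1}-2n_{\ell}+n_{\ell+1}$ is therefore $d$ if
  $\rank_fb=\ell$, and $0$ otherwise.
\end{proof}

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

Part 2 above is the usual counting argument. For existence, the short proofs
known to us take the following steps, which we describe for $d=1$.
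\begin{enumerate}
  \item Induction on the image (\cite{fil1971}, \cite{wildon}) lifts a Jordan
  basis of $NV$, completes it with vectors of $\ker N$, proves independence, and
  counts dimensions.
  \item The duality proof (\cite{pta2000}) pairs a longest chain with a chain of
  linear forms, shows that their common kernel is an invariant complement, and
  applies induction to that complement.
  \item Gabriel's proof (\cite[Theorem~2]{bon2014}) lifts a basis of $\ker N$
  adapted to the spaces $\ker N\cap N^kV$. It then proves independence by
  applying decreasing powers of $N$, and generation by induction on the rank.
  \item The extremal proof (\cite{tao2007}, \cite[Proposition~1.0.1]{hen2017})
  lowers the total rank of a set of generators as far as possible. It factors a
  power of $N$ out of a supposed relation, exchanges one generator for a vector
  of lower rank, and checks by a further argument that the vectors generate.
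\end{enumerate}
The last is the nearest to ours, since both rest on minimality of rank. In
Section~\ref{sec:proof}, however, minimality is applied to the single difference
$b_i-u$. No linear relation among several chains is ever examined, and
generation is part of the same identity \eqref{eq:key}. This is the sense in
which the proof is simpler. The four arguments above are already short, so the
saving over them is a few steps; over the proof in \cite{taj-oha-ter2022} it is
considerably larger.

\section{Computing a Jordan-Krylov basis by one elimination}
\label{sec:elimination}

The coset $v_i+V_{i-1}$ contains a vector of rank at most $k$ exactly when
\begin{equation}
  \label{eq:test}
  N^kv_i\in N^kV_{i-1}.
\end{equation}
As the spaces $N^kV_{i-1}$ form one chain, all these conditions can be tested in
one pass. Algorithm~\ref{alg:basis} does so, and then removes the factor $N^k$
from the last relation found for each $v_i$. Scanning Krylov vectors for
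dependencies and shifting the resulting relations is a familiar technique in
control theory (\cite{lue1967}, \cite{bru1970}).

\begin{algorithm}[ht]
  \caption{Computing the vectors $b_i$ of Theorem~\ref{thm:main}}
  \label{alg:basis}
  \begin{algorithmic}[1]
    \Require $A$, $N=f(A)$, $d$, $\lbar$, and a Krylov generating set
      $v_1,\dots,v_r$ of $V$
    \Ensure A Jordan-Krylov basis of $V$
    \State Compute $N^kv_i$ for $0\le k<\lbar$ and $1\le i\le r$
      \label{line:powers}
    \State $S\gets$ the empty list;\quad $\ell_i\gets\lbar$ and $c^{(i)}\gets0$
      for all $i$
    \For{$k=\lbar-1,\dots,1,0$}
      \For{$i=1,\dots,r$}
        \If{$N^kv_i\in\Span_KS$} \label{line:test}
          \State $\ell_i\gets k$
          \State $c^{(i)}\gets$ the coefficients in
            $N^kv_i=\sum c^{(i)}_{jst}A^jN^sv_t$, summed over $S$
        \Else
          \State Append $A^jN^kv_i$ ($0\le j<d$) to $S$
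        \EndIf
      \EndFor
    \EndFor
    \State $b_i\gets v_i-\sum c^{(i)}_{jst}A^jN^{s-\ell_i}v_t$ for all $i$
      \label{line:shift}
    \State \Return the nonzero $b_i$
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:correct}
  Algorithm~\ref{alg:basis} returns a Jordan-Krylov basis of $V$.
\end{proposition}
\begin{proof}
  We show that, when the pair $(k,i)$ is reached, $S$ is a basis of
  $U=N^kV_{i-1}$. This holds at the start, since $N^{\lbar-1}V_0=\{0\}$. Put
  $w=N^kv_i$, so that $Nw\in U$ and $N^kV_i=U+L_d(w)$. If $w\in U$, then
  $N^kV_i=U$. Otherwise $w,Aw,\dots,A^{d-1}w$ are independent modulo $U$ by
  Lemma~\ref{lem:bezout}. In both cases $S$ becomes a basis of $N^kV_i$. For
  $i=r$ and $k\ge1$ this space is $N^{k-1}V_0$, as the next pair requires.

  Thus line~\ref{line:test} tests \eqref{eq:test}, and the final $\ell_i$ is the
  least rank in $v_i+V_{i-1}$. Every term of the last relation stored for $v_i$
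  has either $s>\ell_i$, or $s=\ell_i$ and $t<i$. Hence $b_i\in v_i+V_{i-1}$,
  and the relation says that $N^{\ell_i}b_i=0$. If no relation was stored, then
  $b_i=v_i$ and $\ell_i=\lbar$, and the same holds. Theorem~\ref{thm:main} now
  applies.
\end{proof}

\section{The arithmetic complexity of the algorithm}
\label{sec:complexity}

We count operations in $K$, with classical arithmetic, and put $D=\dim_KV\le n$.

\begin{theorem}
  \label{thm:complexity}
  Suppose that $A$, $f$, $f(A)$, $\lbar$ and a Krylov generating set of $V$ with
  $r$ elements are given. Then Algorithm~\ref{alg:basis} takes
  $O(n^2(r\lbar+D))$ operations. If $K\subset\C$, the same bound covers the
  computation of all $p^{(k)}(\lambda,b)$ for the basis it returns.
\end{theorem}
\begin{proof}
  Line~\ref{line:powers} costs $O(n^2r\lbar)$. The list $S$ ends with $D$
  vectors, each costing at most one further matrix-vector product. We keep a
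  column echelon form of $S$ with its transformation matrix. Each of the
  $r\lbar$ tests, including its coefficients, and each of the $D$ insertions
  then costs $O(nD)$. By \eqref{eq:test}, the final list consists of the vectors
  $A^jN^sv_t$ with $j<d$ and $s<\ell_t$. It therefore contains every vector in
  the sums of line~\ref{line:shift}, and that line costs $O(rnD)$.

  Now let $K\subset\C$, and let $b$ be a basis element of rank $\ell$. We use
  \eqref{eq:partial}, with $\alpha$ represented by $\lambda$ in
  $K[\lambda]/(f)$. Computing $f(\mu)^{\ell}$ and dividing it $\ell$ times by
  $\mu-\lambda$ costs $O(d^2\ell^2)$, since a multiplication by $\lambda$ modulo
  $f$ costs $O(d)$. The vectors $A^jb$ with $j<d\ell$ cost $O(n^2d\ell)$, and
  the $\ell$ linear combinations of them cost $O(nd^2\ell^2)$. As $d\ell\le n$,
  the total for $b$ is $O(n^2d\ell)$. The numbers $d\ell$ add up to $D$ over the
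  basis.
\end{proof}

\begin{remark}
  \cite{taj-oha-ter2022} fix a basis of $K^n$ and take one generator for each of
  the $r$ basis vectors whose minimal annihilating polynomial is divisible by
  $f$. The span of the other $n-r$ basis vectors is annihilated by a polynomial
  prime to $f$, so it meets $V$ only in $0$. Hence $d\lbar\le D\le r$ for this
  generating set, and our bound becomes $O(n^2r\lbar)$ with $\lbar\le r/d$. They
  prove $O(n^2r^2)$ for their own algorithm, assuming that at most one Jordan
  chain per root of $f$ is longer than $1$ and that the part of the
  characteristic polynomial prime to $f$ is square-free.
  Theorem~\ref{thm:complexity} needs neither assumption. Both bounds exclude the
  cost of $f(A)$ and of the generating set.
\end{remark}

\section{An example}
\label{sec:example}

Let $K=\Q$ and $f(\lambda)=\lambda^2+\lambda+5$, and let $A$ be the block
diagonal matrix of order $8$ formed by the companion matrices of $f^3$ and $f$.
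Then $V=\Q^8=L(x)\oplus L(y)$ for vectors $x$ of rank $3$ and $y$ of rank $1$.
We start from the redundant Krylov generating set
\[
  v_1=Nx+y,\qquad v_2=x,\qquad v_3=Ax+y .
\]
Algorithm~\ref{alg:basis} runs through the following table row by row.
\[
  \begin{array}{c|c|c|c}
        & i=1 & i=2 & i=3\\ \hline
    k=2 & N^2v_1=0      & \text{append} & N^2v_3=AN^2v_2\\
    k=1 & Nv_1=N^2v_2   & \text{append} & Nv_3=ANv_2\\
    k=0 & \text{append} & \text{append} & v_3=v_1+Av_2-Nv_2
  \end{array}
\]
The last relation in the first column has $k=1$, and gives $b_1=v_1-Nv_2=y$. The
second column has no relation, so $b_2=v_2=x$. The last relation in the third
column has $k=0$, so $b_3=0$. The output is $\{y,x\}$, and each root of $f$ has
one Jordan chain of length $1$ and one of length $3$.

\section{Concluding remarks}

We have derived the existence of a Jordan-Krylov basis, over any field and from
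any finite Krylov generating set, from the identity \eqref{eq:key}. The same
chain of subspaces gives the order of elimination in Algorithm~\ref{alg:basis}.
Our cost estimate counts field operations only. We have not implemented the
algorithm or studied the growth of its coefficients over $\Q$, so we make no
claim about its running time in practice.

\end{document}
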